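# A Short Proof of the Primal-Dual Guarantee for Offline Reinforcement Learning with Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Hong and Tewari that an efficient primal-dual algorithm learns an $\epsilon$-optimal policy in a discounted linear MDP from $\widetilde{\mathcal O}(\epsilon^{-2})$ offline samples under single-policy concentrability. We give a proof built from a value identity, the regret bound for exponential weights, and the scalar Hoeffding inequality on a net. It lowers the dimension factor in their bound from $d^3$ to $d^2$, and it extends to constrained problems without strong duality. One step of the original algorithm, a change of coefficients through a barycentric spanner, must be replaced: a two-state example shows that the theorem is false when this step is kept. We use least-squares coefficients in its place.

## 1 Introduction

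In offline reinforcement learning (RL), a learner must choose a policy from logged transitions that may cover only the behavior of one good policy. Hong and Tewari [6] study this problem in discounted linear MDPs of dimension $d$. Their main result [6, Theorem 8] states that a primal-dual algorithm, run for $\Omega(d\log|\mathcal A|/((1-\gamma)^2\epsilon^2))$ rounds, returns an $\epsilon$-optimal policy from

$$
n=\widetilde{\mathcal O}\left(\frac{(C^*)^2d^3}{(1-\gamma)^2\epsilon^2}\right)
$$

samples, where $C^*$ is the concentrability coefficient of an optimal policy.

The main challenge is adaptivity. The algorithm assigns weights to the $n$ samples after looking at them, so the weights might line up with the transition noise. Hong and Tewari try to prevent this by moving all the weight onto $d$ samples that form a barycentric spanner. The resulting estimator sees only $d$ next states, and the algorithm can fail however large $n$ is (Proposition 7).

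We instead multiply the weights by the hat matrix of the ridge regression that the algorithm already performs. This gives the estimator of Neu and Okolo [10]. The other updates, including the arbitrary no-regret oracle, are kept.

Our proof is short because it works with the weights themselves. Once we condition on the sampled state-action pairs, the converted weights lie in a *fixed* subspace of $\mathbb R^n$ of dimension at most $d$, and the next states are still independent. The estimation error is then an ordinary weighted sum of bounded independent variables. Coverage enters only through the fact that the true importance weights are an admissible weight vector. No martingale, matrix concentration inequality or covariance-weighted norm is needed.

**Table 1: Ingredients of the analyses.** All three also use exponential weights and a covering argument.

| Analysis | Concentration | Further tools | Constraints | $n$ |
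|---|---|---|---|---|
| Hong and Tewari [6] | Matrix Bernstein, self-normalized | Spanner, two transition estimators, covariance-weighted norms | Yes, by strong duality | $d^3\epsilon^{-2}$ |
| Neu and Okolo [10] | Self-normalized | Stabilized mirror ascent, covariance-weighted norms | No | $d^2\epsilon^{-2}$ |
| This paper | Scalar Hoeffding | None | Yes, by mixing two policies | $d^2\epsilon^{-2}$ |

### 1.1 Related Work

**Primal-dual methods for linear MDPs.** The closest work, and the simplest earlier analysis we know, is by Neu and Okolo [10]. Using one least-squares model for all players is their idea, and they already obtain the factor $d^2$. They split a duality gap into three regrets and an estimation error, and control the error with a self-normalized inequality [1]. Their additional machinery has benefits that we do not claim: they need a weaker notion of coverage and no knowledge of $C^*$. Their bound involves a random, empirical coverage ratio, so a further argument is needed to state it in terms of $C^*$.

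Comparing the critic with the true value function of the current policy goes back to [4, 9]. Comparing the weights with importance weights is from [6]. Ko, Tewari and Hong [8] use a sample-weighted objective with general function classes.

**Pessimistic actor-critic methods.** Our value identity is the standard one behind the analyses of Zanette et al. [14] and Xie et al. [13], and the variant in Section 4.1 is a pessimistic critic in their sense. Running exponential weights at every state is due to Even-Dar et al. [3]. Restricting the noise to the column space of the design matrix is the textbook treatment of fixed-design regression [12].

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbb B(B)$ for the centered ball of radius $B$ in $\mathbb R^d$.

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, an unknown kernel $P$, a known reward $r$ with values in $[0,1]$, a discount factor $\gamma\in[0,1)$ and an initial state $s_0$. A policy $\pi$ has value functions $V^\pi$ and $Q^\pi=r+\gamma PV^\pi$. Its occupancy measure is $\mu^\pi(s,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr^\pi(s_h=s,a_h=a)$, and its normalized return is

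$$
J(\pi)=(1-\gamma)V^\pi(s_0)=\mathbb E_{\mu^\pi}[r].
$$

Telescoping along a trajectory gives, for every $v:\mathcal S\to\mathbb R$,

$$
\mathbb E_{\mu^\pi}[v(s)-\gamma Pv(s,a)]=(1-\gamma)v(s_0). \tag{1}
$$

A mixture of policies draws one of them at the start and follows it forever. Its return is the corresponding average of returns.

### 2.1 Linear MDP

We use the model of [7] with the normalization of [6].

**Assumption 1 (Linear MDP).** There are known $\varphi:\mathcal S\times\mathcal A\to\mathbb B(1)$ and $\theta\in\mathbb B(\sqrt d)$, and an unknown $\psi:\mathcal S\to\mathbb R^d$, such that

$$
r(s,a)=\langle\varphi(s,a),\theta\rangle,\qquad P(s'|s,a)=\langle\varphi(s,a),\psi(s')\rangle .
$$

Moreover, $\|\sum_s|\psi(s)|\|\le D_\psi\sqrt d$ for a constant $D_\psi$, with absolute values taken coordinatewise.

Let $\Psi v=\sum_s\psi(s)v(s)$, so that $\|\Psi v\|\le D_\psi\sqrt d\,\|v\|_\infty$. Then $Q^\pi=\langle\varphi,\zeta^\pi\rangle$ with $\zeta^\pi=\theta+\gamma\Psi V^\pi$, and

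$$
\|\zeta^\pi\|\le D:=\sqrt d+\frac{\gamma D_\psi\sqrt d}{1-\gamma}.
$$

We abbreviate $\varphi(s,\pi)=\sum_a\pi(a|s)\varphi(s,a)$.

### 2.2 Offline Learning and Data Coverage

The data are $n$ independent triples $(s_k,a_k,s_k')$ with $(s_k,a_k)\sim\mu_B$ and $s_k'\sim P(\cdot|s_k,a_k)$.

**Assumption 2 (Concentrability).** The occupancy measure $\mu^*$ of some optimal policy $\pi^*$ satisfies $\mu^*\le C^*\mu_B$ for a known $C^*\ge1$.

In particular, $\mu^*$ vanishes wherever $\mu_B$ does, as the change of measure in [6] also requires. Let $c_k^*=\mu^*(s_k,a_k)/\mu_B(s_k,a_k)$. The vector $c^*$ belongs to the cube $\mathcal C=[-C^*,C^*]^n$. It is used only in the analysis.

## 3 Algorithm Design

For $\zeta\in\mathbb B(D)$ and a policy $\pi$, define an action value, a state value and their Bellman residual by

$$
q_\zeta=\langle\varphi,\zeta\rangle,\qquad v_{\zeta,\pi}(s)=\langle\varphi(s,\pi),\zeta\rangle,\qquad b_{\zeta,\pi}=r+\gamma Pv_{\zeta,\pi}-q_\zeta .
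$$

We drop the subscripts when they are clear. Note that $|q|,|v|\le D$ and $|b|\le3D$. The residual is linear in the features, since $b=\langle\varphi,\theta+\gamma\Psi v-\zeta\rangle$.

Let $X\in\mathbb R^{n\times d}$ have rows $\varphi(s_k,a_k)^\top$, and let $\lambda(c)=X^\top c/n$. The objective corrects the predicted return by a weighted average of residuals:

$$
\begin{aligned}
f(c,\zeta,\pi)&=(1-\gamma)v(s_0)+\frac1n\sum_{k=1}^nc_k\,b(s_k,a_k)\\
&=(1-\gamma)v(s_0)+\langle\lambda(c),\theta+\gamma\Psi v-\zeta\rangle .
\end{aligned}
$$

Define $\widehat f$ by replacing $\Psi v$ with its ridge estimate

$$
\widehat{\Psi v}=(X^\top X+I)^{-1}X^\top v',\qquad v'=(v(s_k'))_{k=1}^n .
$$

The hat matrix $H=X(X^\top X+I)^{-1}X^\top$ is symmetric and satisfies $\|H\|\le1$. Since $\langle\lambda(c),\widehat{\Psi v}\rangle=\langle Hc,v'\rangle/n$, we have $\widehat f(c,\zeta,\pi)=\langle\lambda(c),\theta\rangle+\langle\zeta,m(c,\pi)\rangle$, where

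$$
m(c,\pi)=(1-\gamma)\varphi(s_0,\pi)+\frac\gamma n\sum_{k=1}^nc_k'\,\varphi(s_k',\pi)-\lambda(c),\qquad c'=Hc. \tag{2}
$$

The $\zeta$-player of [6] uses the same vector, but obtains $c'$ from a spanner. This is the step we replace.

### 3.1 Analysis

Two identities connect the objective to returns.

**Lemma 1.** For all $c$, $\zeta$ and $\pi$,

$$
f(c,\zeta^\pi,\pi)=J(\pi), \tag{3}
$$

$$
J(\pi^*)=(1-\gamma)v(s_0)+\mathbb E_{\mu^*}[b]+\mathbb E_{\mu^*}[q(s,a)-v(s)]. \tag{4}
$$

*Proof.* If $\zeta=\zeta^\pi$, then $v=V^\pi$ and $b=0$, which gives (3). For (4), integrate $r=(v-\gamma Pv)+b+(q-v)$ against $\mu^*$ and apply (1). ∎

The policy update will control the last term of (4). The other two terms are the population version of $f(c^*,\zeta,\pi)$.

### 3.2 Bounding the Regret of the $\pi$-Player

Let $\pi_z(a|s)\propto\exp\langle\varphi(s,a),z\rangle$. Given a number of rounds $T$ and vectors $\zeta_1,\dots,\zeta_T\in\mathbb B(D)$, set

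$$
R=\sqrt{2T\log|\mathcal A|},\qquad \alpha=\frac R{TD},\qquad z_t=\alpha\sum_{i<t}\zeta_i,\qquad \pi_t=\pi_{z_t}. \tag{5}
$$

Then $R\ge1$ and $z_t\in\mathbb B(R)$. This step size is the one prescribed by the analysis in [6], whose pseudocode omits the factor $1/D$.

**Lemma 2.** For every $(s,a)$,

$$
\frac1T\sum_{t=1}^T\big(q_{\zeta_t}(s,a)-v_{\zeta_t,\pi_t}(s)\big)\le\epsilon_\pi:=D\sqrt{\frac{2\log|\mathcal A|}T}.
$$

This is the usual bound for exponential weights. Appendix A includes its proof.

### 3.3 Bounding the Estimation Error

For $\delta\in(0,1)$, let

$$
\beta=1+\sqrt{6d\log(1+12R\sqrt n)+2\log(4/\delta)} .
$$

**Lemma 3.** With probability at least $1-\delta$, the following hold for all $c\in\mathcal C$, all $\zeta\in\mathbb B(D)$ and all $\pi=\pi_z$ with $z\in\mathbb B(R)$:

$$
|\widehat f(c,\zeta,\pi)-f(c,\zeta,\pi)|\le\epsilon_1:=\frac{C^*D(\beta+D_\psi\sqrt d/2)}{\sqrt n}, \tag{6}
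$$

$$
\Big|\mathbb E_{\mu^*}[b]-\frac1n\sum_{k=1}^nc_k^*\,b(s_k,a_k)\Big|\le\epsilon_2:=\frac{3C^*D\beta}{\sqrt n}. \tag{7}
$$

The noise in (6) is indexed by $(Hc,\zeta,z)$, which has at most $3d$ degrees of freedom. The noise in (7) is indexed by the linear function $b$, which has at most $d$. Hoeffding's inequality on a net therefore handles both. See Appendix B for the proof.

## 4 Algorithm and Main Results

> **Algorithm 1: Primal-dual algorithm with least-squares conversion**
>
> **Initialize:** $c_1=0$ and $\pi_1$ uniform.
>
> **For** $t=1,\dots,T$:
>
> 1. Choose $\zeta_t\in\arg\min_{\zeta\in\mathbb B(D)}\langle\zeta,m(c_t,\pi_t)\rangle$, with $m$ as in (2).
> 2. Give $g_t=\theta+\gamma\widehat{\Psi v}_{\zeta_t,\pi_t}-\zeta_t$ to a no-regret oracle on $\lambda(\mathcal C)$, and receive $\lambda(c_{t+1})$ with $c_{t+1}\in\mathcal C$.
> 3. Define $\pi_{t+1}$ by (5).
>
> **Return:** the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_T$.

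As in [6], the oracle is arbitrary, and $\epsilon_{\rm opt}$ denotes a bound on its average regret:

$$
\frac1T\sum_{t=1}^T\langle\lambda(c)-\lambda(c_t),g_t\rangle\le\epsilon_{\rm opt}\qquad\text{for all }c\in\mathcal C. \tag{8}
$$

Appendix C gives an explicit oracle with $\epsilon_{\rm opt}=3C^*D/\sqrt T$, for which a round costs $\mathcal O(nd|\mathcal A|+d^2)$ operations.

**Theorem 4.** Under Assumptions 1 and 2, with probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$
J(\pi^*)-J(\bar\pi)\le D\sqrt{\frac{2\log|\mathcal A|}T}+\epsilon_{\rm opt}+\frac{C^*D(5\beta+D_\psi\sqrt d)}{\sqrt n}. \tag{9}
$$

In particular, suppose that $\epsilon_{\rm opt}\le\epsilon/3$ and $T\ge18D^2\log|\mathcal A|/\epsilon^2=\Theta\big(\frac{d\log|\mathcal A|}{(1-\gamma)^2\epsilon^2}\big)$. Then $J(\bar\pi)\ge J(\pi^*)-\epsilon$ for a sample size

$$
n=\mathcal O\left(\frac{(C^*)^2d^2\log(nT\log|\mathcal A|/\delta)}{(1-\gamma)^2\epsilon^2}\right).
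$$

*Proof.* Work on the event of Lemma 3, and write $\operatorname{avg}$ for $\frac1T\sum_{t=1}^T$. Then

$$
\begin{aligned}
J(\pi^*)-\epsilon_\pi-\epsilon_2
&\le\operatorname{avg}f(c^*,\zeta_t,\pi_t)&&\text{by (4), Lemma 2 and (7)}\\
&\le\operatorname{avg}\widehat f(c^*,\zeta_t,\pi_t)+\epsilon_1&&\text{by (6)}\\
&\le\operatorname{avg}\widehat f(c_t,\zeta_t,\pi_t)+\epsilon_1+\epsilon_{\rm opt}&&\text{by (8)}\\
&\le\operatorname{avg}\widehat f(c_t,\zeta^{\pi_t},\pi_t)+\epsilon_1+\epsilon_{\rm opt}&&\text{by Step 1}\\
&\le\operatorname{avg}J(\pi_t)+2\epsilon_1+\epsilon_{\rm opt}&&\text{by (6) and (3).}
\end{aligned}
$$

Since $\operatorname{avg}J(\pi_t)=J(\bar\pi)$, this is (9). The stated conditions make each term of (9) at most $\epsilon/3$. ∎

### 4.1 Result on the Number of Rounds

Theorem 4 displays an oracle error and a factor $\log T$. Both occur in the regret bounds of [6], but are suppressed in the statement of its Theorem 8. If desired, both can be removed as follows.

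**Removing the condition on the oracle.** Replace Steps 1 and 2 by choosing $\zeta_t\in\mathbb B(D)$ to minimize

$$
F_t(\zeta)=\max_{c\in\mathcal C}\widehat f(c,\zeta,\pi_t)
$$

to accuracy $\epsilon/3$. This convex problem takes polynomial time (Appendix C). The last three inequalities of the proof become

$$
\widehat f(c^*,\zeta_t,\pi_t)\le F_t(\zeta_t)\le F_t(\zeta^{\pi_t})+\epsilon/3\le J(\pi_t)+\epsilon_1+\epsilon/3 .
$$

Hence (9) holds with $\epsilon_{\rm opt}=\epsilon/3$ for every $T$.

**Removing $\log T$.** For polynomially bounded $T$, our logarithm is already at most of the order stated in [6]. To allow every $T\ge T_0:=\lceil72D^2\log|\mathcal A|/\epsilon^2\rceil$, define $R$ and $\alpha$ using $T_0$, and reset $z_t$ to zero every $T_0$ rounds. There are at most $2T/T_0$ blocks, each with regret at most $DR$, so the average policy regret is at most $\epsilon/3$. The rest of the proof is unchanged, and the logarithm in the sample size becomes $\log\big(dn\log|\mathcal A|/(\delta\epsilon(1-\gamma))\big)$.

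### 4.2 Result on Feature Coverage

The proof uses Assumption 2 only to obtain weights $c_k^*=\omega(s_k,a_k)$ from a fixed function $\omega$ satisfying

$$
|\omega|\le C^*,\qquad \mathbb E_{\mu_B}[\omega\varphi]=\lambda^*:=\mathbb E_{\mu^*}[\varphi].
$$

Let $\Lambda=\mathbb E_{\mu_B}[\varphi\varphi^\top]$. The feature coverage assumption of [6] asks that $\lambda^*$ lie in the column space of $\Lambda$ and that $\|\Lambda^\dagger\lambda^*\|^2\le C^*$. For $C^*\ge1$, the function $\omega=\langle\varphi,\Lambda^\dagger\lambda^*\rangle$ then has both properties. Theorem 4 therefore holds under that assumption too.

## 5 Extension to Offline Constrained RL

Let $r_i=\langle\varphi,\theta_i\rangle$, $i=0,\dots,M$, be known rewards with values in $[0,1]$ and $\|\theta_i\|\le\sqrt d$. Write $J_i$ for their returns. Now $\pi^*$ maximizes $J_0$ subject to $J_i\ge\tau_i$ for $i=1,\dots,M$, and Assumption 2 refers to this policy. It is also optimal among feasible mixtures, because the occupancy measures of stationary policies form a convex set [11, Section 6.9].

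**Assumption 3 (Slater's condition).** For a known $\rho\in(0,1]$, some policy $\pi^\circ$ satisfies $J_i(\pi^\circ)\ge\tau_i+\rho$ for all $i\ge1$.

Let $D_w=1+1/\rho$ and $\mathcal W=\{w\in\mathbb R_+^M:\|w\|_1\le D_w\}$, and put $\theta_w=\theta_0+\sum_{i\ge1}w_i\theta_i$. Replace $D$ by $(1+D_w)D$ throughout. In each round of Algorithm 1, also choose

$$
w_t\in\arg\min_{w\in\mathcal W}\sum_{i\ge1}w_i\big(\langle\lambda(c_t),\theta_i\rangle-\tau_i\big),
$$

and use $\theta_{w_t}$ in place of $\theta$ in Step 2. This is the $w$-player of [6], with the sign in their pseudocode reversed so that it minimizes the Lagrangian.

**Theorem 5.** Under Assumptions 1–3, let $\xi$ be the right side of (9) with the enlarged $D$. With probability at least $1-\delta$,

$$
J_0(\bar\pi)\ge J_0(\pi^*)-\xi,\qquad J_i(\bar\pi)\ge\tau_i-\xi\quad(i=1,\dots,M).
$$

If $\epsilon_{\rm opt}\le\epsilon/3$ and $T\ge18D^2\log|\mathcal A|/\epsilon^2$, then $\xi\le\epsilon$ for a sample size

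$$
n=\mathcal O\left(\frac{(C^*)^2d^2\log(nT\log|\mathcal A|/\delta)}{(1-\gamma)^2\rho^2\epsilon^2}\right).
$$

See Appendix D for the proof. Through $D$, our requirement on $T$ contains a factor $\rho^{-2}$. This factor is not displayed in [6, Theorem 9], although the radius is enlarged there as well.

## 6 Conclusion

With the spanner conversion replaced by $c\mapsto Hc$, the guarantee of Hong and Tewari follows from five inequalities. Conditioning on the sampled state-action pairs reduces its statistical part to Hoeffding's inequality, and the same argument handles constraints. Like the original result, ours assumes that a bound on $C^*$ is known.

## Appendix A: Exponential Weights

Hoeffding's lemma [5] states that $\log\mathbb Ee^{xY}\le x\mathbb EY+x^2\sigma^2/2$ for all real $x$ whenever $|Y|\le\sigma$.

*Proof of Lemma 2.* We follow [2, Theorem 2.2]. Fix $s$ and let $Z_t=\sum_{a'}\exp\langle\varphi(s,a'),z_t\rangle$. Then

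$$
\log\frac{Z_{t+1}}{Z_t}=\log\mathbb E_{a'\sim\pi_t(\cdot|s)}e^{\alpha q_{\zeta_t}(s,a')}\le\alpha v_{\zeta_t,\pi_t}(s)+\frac{\alpha^2D^2}2 .
$$

Sum over $t$, and use $Z_1=|\mathcal A|$ and $\log Z_{T+1}\ge\alpha\sum_tq_{\zeta_t}(s,a)$. The total regret is at most $\log|\mathcal A|/\alpha+\alpha TD^2/2=DR=T\epsilon_\pi$. ∎

## Appendix B: Covering and Concentration

**Lemma 6.** Let $K$ be the unit ball of a normed space of dimension at most $3d$. For each $x\in K$, let $Y_1(x),\dots,Y_n(x)$ be independent, with deterministic bounds $|Y_k(x)|\le\sigma_k(x)$ satisfying $\sum_k\sigma_k(x)^2\le1$. Suppose that

$$
G(x)=\sum_{k=1}^n\big(Y_k(x)-\mathbb EY_k(x)\big)
$$

is always $6R\sqrt n$-Lipschitz on $K$. Then $\sup_K|G|\le\beta$ with probability at least $1-\delta/2$.

*Proof.* By the volume bound [12, Lemma 5.7], $K$ contains a net of radius $1/(6R\sqrt n)$ with at most $N=(1+12R\sqrt n)^{3d}$ points. At each of them, Hoeffding's inequality [5] gives

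$$
\Pr(|G(x)|>\beta-1)\le2e^{-(\beta-1)^2/2}=\frac\delta{2N}.
$$

Take a union bound. Moving to the nearest net point changes $G$ by at most $1$. ∎

*Proof of Lemma 3.* We show that each of (6) and (7) holds with probability at least $1-\delta/2$.

**Proof of (6).** Condition on all the pairs $(s_k,a_k)$. This fixes $X$ and its column space $E\subseteq\mathbb R^n$, and the next states remain independent. For each fixed $v$, the vector $v'$ has mean $X\Psi v$. By the definitions,

$$
n(\widehat f-f)=\gamma\langle Hc,\,v'-X\Psi v\rangle+\gamma\langle c,\,(H-I)X\Psi v\rangle. \tag{10}
$$

The singular values of $(H-I)X=-X(X^\top X+I)^{-1}$ have the form $x/(1+x^2)\le1/2$. Since $\|c\|\le C^*\sqrt n$, the second term is at most $C^*\sqrt n\,DD_\psi\sqrt d/2$ in absolute value.

For the first term, equip $E\times\mathbb R^d\times\mathbb R^d$ with the norm $\max\{\|u\|,\|y\|,\|z\|/R\}$. On its unit ball, let

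$$
Y_k(u,y,z)=u_k\langle\varphi(s_k',\pi_z),y\rangle,\qquad\sigma_k=|u_k| .
$$

The map $z\mapsto\varphi(s,\pi_z)$ takes values in $\mathbb B(1)$. It is $1$-Lipschitz, because its Jacobian is the covariance matrix of $\varphi(s,a)$ under $a\sim\pi_z(\cdot|s)$. Changing one argument at a time and using $\|u\|_1\le\sqrt n\|u\|$ gives

$$
|G(u,y,z)-G(\tilde u,\tilde y,\tilde z)|\le2\sqrt n\,\big(\|u-\tilde u\|+\|y-\tilde y\|+\|z-\tilde z\|\big).
$$

As $R\ge1$, Lemma 6 applies. Take $u=Hc/(C^*\sqrt n)$, which lies in the unit ball of $E$, and $y=\zeta/D$. The first term of (10) is then at most $C^*\sqrt n\,D\beta$ in absolute value, simultaneously for all $c$, $\zeta$ and $z$. Dividing by $n$ proves (6), conditionally and hence unconditionally.

**Proof of (7).** Equip the space of functions $\{\langle\varphi,x\rangle:x\in\mathbb R^d\}$ with the supremum norm. For $h$ in its unit ball, let

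$$
Y_k(h)=\frac{c_k^*\,h(s_k,a_k)}{C^*\sqrt n},\qquad\sigma_k=\frac1{\sqrt n}.
$$

Here $G$ is $2\sqrt n$-Lipschitz, and $\mathbb E[c_k^*h(s_k,a_k)]=\mathbb E_{\mu^*}[h]$. Apply Lemma 6 and take $h=b/(3D)$. ∎

## Appendix C: Computational Efficiency

After $(X^\top X+I)^{-1}$ has been computed once, evaluating $m(c_t,\pi_t)$ and $g_t$ takes $\mathcal O(nd|\mathcal A|+d^2)$ operations. The policy is evaluated only at $s_0,s_1',\dots,s_n'$. Step 1 has the solution $\zeta_t=-Dm/\|m\|$, and any $\zeta_t\in\mathbb B(D)$ will do if $m=0$.

**An explicit oracle.** Use projected gradient ascent [15] on the cube: obtain $c_{t+1}$ by clipping each coordinate of $c_t+\eta Xg_t$ to $[-C^*,C^*]$. Since $Xg_t=X\theta+\gamma Hv'-X\zeta_t$, we have $\|Xg_t\|\le3D\sqrt n$. Thus, for every $c\in\mathcal C$,

$$
\|c_{t+1}-c\|^2\le\|c_t-c\|^2-2\eta n\langle\lambda(c)-\lambda(c_t),g_t\rangle+9\eta^2D^2n .
$$

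Summing over $t$ with $\eta=C^*/(3D\sqrt T)$ gives (8) with $\epsilon_{\rm opt}=3C^*D/\sqrt T$.

**The variant in Section 4.1.** Maximizing over the cube gives

$$
F_t(\zeta)=(1-\gamma)v_{\zeta,\pi_t}(s_0)+\frac{C^*}n\big\|X\theta+\gamma Hv'_{\zeta,\pi_t}-X\zeta\big\|_1 .
$$

This function is convex and $3C^*$-Lipschitz in $\zeta$. By the same telescoping argument, averaged projected subgradient descent on $\mathbb B(D)$ reaches accuracy $\epsilon/3$ in $\lceil(9C^*D/\epsilon)^2\rceil$ steps.

## Appendix D: Details in the Constrained Setting

*Proof of Theorem 5.* Define

$$
L(\pi,w)=J_0(\pi)+\sum_{i\ge1}w_i(J_i(\pi)-\tau_i).
$$

Let $\widehat f_w$ be $\widehat f$ for the reward parameter $\theta_w$, minus $\langle w,\tau\rangle$. Let $\zeta_w^\pi$ be the action-value parameter of $\pi$ for this reward. For $w\in\mathcal W$, the enlarged radius ensures that $\zeta_w^\pi\in\mathbb B(D)$ and that the residuals are bounded by $3D$.

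The two events constructed in Appendix B do not involve the reward, so (6) and (7) hold for all $w\in\mathcal W$ at once. Moreover, $(\zeta_t,w_t)$ jointly minimizes $\widehat f_w(c_t,\zeta,\pi_t)$, since this is a function of $\zeta$ plus a function of $w$.

Feasibility of $\pi^*$ gives $J_0(\pi^*)\le L(\pi^*,w_t)$. The chain in the proof of Theorem 4 now yields, for every $w\in\mathcal W$,

$$
\begin{aligned}
J_0(\pi^*)-\epsilon_\pi-\epsilon_2-\epsilon_1
&\le\operatorname{avg}\widehat f_{w_t}(c^*,\zeta_t,\pi_t)\\
&\le\operatorname{avg}\widehat f_{w_t}(c_t,\zeta_t,\pi_t)+\epsilon_{\rm opt}\\
&\le\operatorname{avg}\widehat f_w(c_t,\zeta_w^{\pi_t},\pi_t)+\epsilon_{\rm opt}\\
&\le L(\bar\pi,w)+\epsilon_1+\epsilon_{\rm opt}.
\end{aligned}
$$

Thus $L(\bar\pi,w)\ge J_0(\pi^*)-\xi$. Taking $w=0$ proves near-optimality.

Let $\Delta=\max_{i\ge1}(\tau_i-J_i(\bar\pi))$, and suppose that $\Delta>0$. Putting weight $D_w$ on a most violated constraint gives

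$$
D_w\Delta\le J_0(\bar\pi)-J_0(\pi^*)+\xi .
$$

The mixture that follows $\pi^\circ$ with probability $p=\Delta/(\Delta+\rho)$ and $\bar\pi$ otherwise is feasible. Hence

$$
J_0(\pi^*)\ge(1-p)J_0(\bar\pi)\ge J_0(\bar\pi)-\Delta/\rho .
$$

Combining the two displays gives $\Delta=(D_w-1/\rho)\Delta\le\xi$. ∎

## Appendix E: Failure of the Spanner Conversion

Definition 3 of [6] selects, from the sampled features, an index set $\mathcal I$ of size at most $d$ and coefficients $B_{kj}$ such that

$$
\varphi(s_k,a_k)=\sum_{j\in\mathcal I}B_{kj}\varphi(s_j,a_j).
$$

It then sets $c_j'=\frac1n\sum_kB_{kj}c_k$ for $j\in\mathcal I$, and $c_j'=0$ elsewhere. As printed, this gives $\lambda(c')=\lambda(c)/n$. Dropping the factor $1/n$ restores the intended identity $\lambda(c')=\lambda(c)$. The coefficients can then be of order $nC^*$, whereas the concentration argument of [6] needs them to be $\mathcal O(C^*)$. Neither version of the algorithm is consistent.

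**Proposition 7.** There is an instance satisfying Assumptions 1 and 2, with $d=3$ and $C^*=D_\psi=1$, that has the following property. Suppose $c'$ in (2) is given by either version of the spanner conversion. Then, for every $n$, every $T$, every step size $\alpha>0$ and every oracle,

$$
\Pr\big(J(\pi^*)-J(\bar\pi)\ge1/36\big)\ge1/8 .
$$

*Proof.* Take $\mathcal S=\{+,-\}$, $s_0=+$, $\mathcal A=\{0,1\}$ and $\gamma=1/3$. Let

$$
\varphi(\pm,0)=\tfrac13(2,0,0),\quad\varphi(\pm,1)=\tfrac13(2,\pm2,1),\quad\psi(\pm)=(\tfrac34,0,0),\quad\theta=(\tfrac12,0,-1).
$$

Every transition is uniform on $\mathcal S$. Action $0$ earns $1/3$ and action $1$ earns $0$, so $\pi^*$ always plays $0$. Let $\mu_B=\mu^*$.

All sampled features are equal, so $\sum_jB_{kj}=1$ for each $k$. In either version, $\kappa=\frac1n\sum_jc_j'$ therefore lies in $[-1,1]$ for every $c\in\mathcal C$.

The set $\mathcal I$ is chosen without reference to the next states. With probability at least $1/8$, all of its at most three samples have next state $+$. On this event, in every round,

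$$
m(c_t,\pi_t)=(1-\gamma+\gamma\kappa_t)\,\varphi(+,\pi_t)-\lambda(c_t),\qquad1-\gamma+\gamma\kappa_t\ge\tfrac13 .
$$

Both $\lambda(c_t)$ and $\lambda(c_t')$ are multiples of $(1,0,0)$, so it does not matter below which one is subtracted. The last two coordinates of $m(c_t,\pi_t)$ are a positive multiple of $(2,1)$. Those of $\zeta_t$ consequently equal $-x_t(2,1)$ for some $x_t>0$, and

$$
q_{\zeta_t}(-,1)-q_{\zeta_t}(-,0)=\big\langle\tfrac13(-2,1),-x_t(2,1)\big\rangle=x_t>0 .
$$

It follows that $\pi_t(1|-)\ge1/2$ for all $t$. State $-$ has occupancy $\gamma/2=1/6$ under every policy, so each $\pi_t$ loses at least $\frac16\cdot\frac12\cdot\frac13=\frac1{36}$. ∎
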